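# ChebyPipe: The Exact Optimal Rate of Deterministic Pipeline-Parallel Optimization on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pipeline without bubbles, every stage receives its gradients with a different delay. We determine how fast any deterministic optimizer can converge under such delays, when gradients are exact at the forward weights and the dimension is unrestricted. For strongly convex quadratics, and for every choice of stage delays and stage condition numbers, the optimal asymptotic convergence factor is given exactly by a Chebyshev-type problem for polynomial partitions of unity. Linear filters that run separately on each stage come arbitrarily close to this factor. When the condition numbers are at least 2, we also give the optimal time constant in closed form up to universal constants, and attain it on all smooth strongly convex objectives. Finally, on an explicit family of $P$-stage pipelines, stagewise linear time-invariant optimizers with $n$ buffers lose a factor $P^{1/(4n+O(1))}$, up to factors polynomial in $n$ and $\log P$.

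## 1 Introduction

Pipeline parallelism splits a model into stages that work on different microbatches at once. If the pipeline is never drained, a stage must commit its weights before the latest gradients have come back. The first stage waits for a round trip through the whole pipeline, while the last hardly waits at all.

Yang et al. [1] designed PipeMare by studying this effect on a scalar quadratic. Gradient descent with delay $\tau$ is stable only for step sizes $O(1/\tau)$, and they showed that momentum does not remove the restriction. They suggested that it applies to learning algorithms in general, and rescaled each stage's step size according to its own delay.

A scalar model cannot describe how stages with different delays interact through a shared loss. Nor does the analysis of two optimizers bound what others can do. We therefore ask: *what is the best convergence rate that a pipeline permits, and how much optimizer memory does it take to reach it?* We answer this for deterministic algorithms with exact gradients on strongly convex objectives.

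- In Section 3.1, we find the **exact optimal convergence factor** on quadratics, for arbitrary delays and condition numbers. The lower bound allows unlimited memory and communication. The optimizers that approach it use only each stage's own gradient.
- In Section 3.2, we evaluate the rate up to constants when the condition numbers are at least 2, and attain it beyond quadratics. **Stages with comparable delays combine by a maximum, but different delay scales add in squares.** A pipeline can thus be unboundedly slower than its slowest stage would be alone.
- In Section 3.3, we give pipelines on which **any fixed number of buffers is polynomially suboptimal** for stagewise linear time-invariant optimizers, however each stage is tuned. Logarithmically many buffers suffice.

Section 4 compares the resulting rates, and Appendix A contains the proofs.

### 1.1 Related Work

**Pipeline training.** GPipe [2] drains the pipeline before each update. PipeDream [3] stores old weights, and PipeDream-2BW [4] gives all stages the same staleness. Delay-aware momentum appears in [5, 6]. Recent convergence guarantees cover PipeDream-type methods [7], Adam with stage-dependent delays [8], and stagewise accumulation [9]. These works analyze particular methods.

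**Delays and blocks.** For a common delay $\tau$, Arjevani, Shamir and Srebro [10] showed that the optimal time constant of span-based methods has order $\tau\sqrt\kappa$. This is the closest earlier lower bound. Even, Hendrikx and Massoulié [11] adapt step sizes to local delays. Kovalev, Gasnikov and Malinovsky [12] separate the gradient counts of two blocks without delay. We know of no earlier exact rate for unequal delays.

**Polynomials and control.** Without delay, the optimality of Chebyshev iteration is classical [13]. Our hard instance extends Nesterov's tridiagonal quadratic [14] and uses the standard adaptive rotation argument [13, 15]. Analytic interpolation solves the gain margin problem [16], which was connected to the optimality of heavy-ball momentum in [17]. For nonquadratic objectives we use weighted Zames–Falb multipliers, as in [18, 19]. The new ingredient is a duality under which the absence of a hard instance produces a filter for every stage.

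## 2 Preliminaries

### 2.1 Model of a pipeline

The weights are split into $P$ blocks, $w=(w_1,\dots,w_P)$, of arbitrary finite dimensions. Fix $0<\mu_i<L_i$. The class $\mathcal F$ consists of the differentiable $f$ for which
$$f(w)-\tfrac12\sum_i\mu_i\|w_i\|^2\qquad\text{and}\qquad \tfrac12\sum_iL_i\|w_i\|^2-f(w)$$
are convex. Let $\mathcal Q$ be the quadratics in $\mathcal F$. Their Hessians need not be block diagonal. By rescaling the blocks, we assume throughout that $\mu_i=1$ and $L_i=\kappa_i>1$. The minimizer is $w^*$.

**Delay.** At step $t=0,1,\dots$, the pipeline evaluates $f(w_t)$ and $\nabla f(w_t)$, where $w_t$ denotes the forward weights. Stage $i$ has an integer *lag* $d_i\ge1$. A *pipeline algorithm* sets $w_{t,i}=0$ for $t<d_i$. Afterwards, $w_{t,i}$ may be any deterministic function of the complete answers from steps $0,\dots,t-d_i$.

In the notation of [1], $d_i=\tau_{\mathrm{fwd},i}+1$. With one microbatch per update, this gives $d_i=2(P-i+1)$. We assume that there is no forward–backward discrepancy, as in Section 3.1 of [1] or under weight stashing.

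**Rate.** The minimax error on quadratics is
$$E_t=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal Q,\ w^*\ne0}\frac{\|w_t-w^*\|}{\|w^*\|},$$
where the supremum includes all dimensions. A convergence factor $\rho$ corresponds to the *time constant* $1/\log(1/\rho)$.

### 2.2 Stagewise linear optimizers

Put $p_t=\nabla f(w_t)-w_t$. When strong convexity comes from weight decay, this is the gradient of the data loss. A *stagewise linear optimizer* is a time-invariant rule
$$\sum_t w_{t,i}s^t=-s^{d_i}G_i(s)\sum_t p_{t,i}s^t, \tag{1}$$
where $G_i$ is a real rational function with no pole at $0$. If its numerator and denominator have degree at most $n$, the rule can be run with $n$ state vectors. We then say that stage $i$ uses $n$ *buffers*. This counts optimizer state, not activations or stashed weights.

A linear filter applied to $\nabla f$ can also be written as (1). The class therefore includes gradient descent, heavy-ball and Nesterov momentum, and linear weight prediction, with separate constant parameters at each stage.

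## 3 ChebyPipe

### 3.1 The exact rate

**The problem.** The Hessian can feed an oscillation of one stage into any other. The stages' update rules must therefore be designed together, even if they run separately.

**The theory.** Let $\mathcal U$ be the set of tuples $(u_1,\dots,u_P)$ of real polynomials with $\deg u_i\le d_i$ such that
$$u_i\ge0,\qquad \sum_i u_i\le1\qquad\text{on }[-1,1].$$
For $0<\rho<1$, put $x_\rho=(\rho+\rho^{-1})/2$ and
$$\Gamma(\rho)=\max_{u\in\mathcal U}\ \Big(-\sum_{i=1}^P(\kappa_i-1)\,u_i(x_\rho)\Big). \tag{2}$$
The set $\mathcal U$ is compact, so $\Gamma$ is continuous. It tends to $0$ as $\rho\to1$. Taking $u_1=(1-x)/2$ shows that it tends to infinity as $\rho\to0$. Let $\rho_*$ be the largest solution of $\Gamma(\rho)=1$, and let $\mathcal T_*=1/\log(1/\rho_*)$.

**Theorem 1.** *For all lags $d_i\ge1$ and condition numbers $\kappa_i>1$, the following hold.*

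1. *$E_t\ge\rho_*^{\,t}$ for every $t\ge0$.*
2. *For every $\rho\in(\rho_*,1)$, some stagewise linear optimizer satisfies $\|w_t-w^*\|\le C\rho^t\|w^*\|$ for all $f\in\mathcal Q$ and all $t$. The constant $C$ depends only on $\rho$, the $d_i$ and the $\kappa_i$.*

*Consequently, $\lim_{t\to\infty}E_t^{1/t}=\rho_*$.*

Nonnegativity of a polynomial on an interval is a semidefinite constraint, so (2) is a semidefinite program.

For example, suppose all lags equal $d$, and let $\kappa=\max_i\kappa_i$. Apply Chebyshev's extremal inequality to the sum of those $u_i$ that are negative at $x_\rho$. This gives $\Gamma(\rho)=(\kappa-1)(T_d(x_\rho)-1)/2$, where $T_d$ is the Chebyshev polynomial. Hence
$$\rho_*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/d}. \tag{3}$$

Theorem 1 follows from three lemmas. The first turns a solution of (2) into a hard objective.

**Lemma 1.** *If $\Gamma(\rho)\ge1$, then $E_t\ge\rho^t$ for every $t$.*

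The second uses the dual of (2). A *certificate at rate $\rho$* is a list of real rational functions $\Pi_0,\dots,\Pi_P$, each analytic with positive real part on the closed unit disk, such that
$$\Pi_i(z)-\Pi_0(z)=O(z^{d_i})\ \text{ at }0,\qquad \Pi_i(\rho)=\kappa_i\Pi_0(\rho)\qquad(1\le i\le P). \tag{4}$$

**Lemma 2.** *If $\Gamma(\rho)<1$, there is a certificate at rate $\rho$.*

**The technique.** Given a certificate, *ChebyPipe* runs (1) with
$$s^{d_i}G_i(s)=\frac1{\kappa_i-1}\left(\frac{\Pi_i(\rho s)}{\Pi_0(\rho s)}-1\right). \tag{5}$$
The first condition in (4) makes this rule respect the lag. The second makes $w^*$ its fixed point.

**Lemma 3.** *ChebyPipe satisfies $\|w_t-w^*\|\le C\rho^t\|w^*\|$ on $\mathcal Q$, with $C$ independent of $f$ and the dimension. The same holds on all of $\mathcal F$ if $\Pi_0(z)=\sum_{l\ge1}\beta_l(1-(\rho z)^l)$ for summable $\beta_l\ge0$.*

### 3.2 One buffer per delay scale

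**The problem.** Formula (2) does not show at a glance which stages matter. Moreover, the filters from Lemma 2 can have high degree, and their guarantee covers only quadratics.

**The theory.** Define the *scale* of stage $i$ to be $\lfloor\log_2(d_i+1)\rfloor$. Let $J$ be the number of occupied scales, and put
$$S=\Big(\sum_{\text{occupied scales }j}\ \max_{i\text{ of scale }j}\ d_i^2\kappa_i\Big)^{1/2}.$$

**Theorem 2.** *If all $\kappa_i\ge2$, then*
$$S/12\le\mathcal T_*\le9S.$$
*Moreover, an explicit stagewise linear optimizer with $J+1$ buffers per stage satisfies $\|w_t-w^*\|\le Ce^{-t/(9S)}\|w^*\|$ on all of $\mathcal F$. The constant $C$ depends only on the $d_i$ and $\kappa_i$.*

By (3), stage $i$ alone has a time constant of order $d_i\sqrt{\kappa_i}$. Coupling can therefore make the pipeline slower than its slowest stage by a factor of order $\sqrt J$, and by no more.

**The technique.** Partition the stages into $k$ nonempty groups, and give group $j$ an averaging time $m_j\ge1$. Set
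$$\Theta_j=\max_{i\text{ in group }j}\kappa_id_i^2\Big(\frac{2m_j}{d_i}+\frac{d_i}{m_j}\Big),\qquad \Theta=\Big(\sum_j\Theta_j\Big)^{1/2},\qquad \rho^2=1-\frac1{2\Theta}.$$
Define
$$M_j(\zeta)=\frac{1-\zeta}{1-(1-1/m_j)\zeta},\qquad V_d(\zeta)=\zeta^d\Big(2d-1+\frac2{1-\zeta}\Big),$$
and take
$$\Pi_0(z)=\sum_j\frac{\Theta_j}{m_j\Theta^2}M_j(\rho z),\qquad \Pi_i(z)=\Pi_0(z)+b_iV_{d_i}(\rho z),\qquad b_i=\frac{(\kappa_i-1)\Pi_0(\rho)}{V_{d_i}(\rho^2)}. \tag{6}$$
Each $M_j$ contributes one moving average. The function $V_d$ moves the first $d$ coefficients of $(1+\zeta)/(1-\zeta)$ to lag $d$, in the spirit of spike compensation [5].

**Lemma 4.** *The functions (6) form a certificate. The resulting optimizer uses at most $k+1$ buffers per stage and has time constant at most $4\Theta$ on $\mathcal F$.*

### 3.3 The cost of fewer buffers

**The problem.** Memory is a central concern in [1]. Could a fixed number of well-tuned buffers do as well as one buffer per scale?

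**The theory.** Take the lags of [1], and make the stages equally difficult in isolation:
$$d_i=2(P-i+1),\qquad \kappa_i=K/d_i^2,\qquad K\ge16P^2. \tag{7}$$
Theorem 2 gives $\mathcal T_*\asymp\sqrt{K\log(2P)}$. Let $\mathcal T_n$ be the infimum of all $\mathcal T$ for which some stagewise linear optimizer with $n$ buffers per stage has error $O(e^{-t/\mathcal T})$ on every $f\in\mathcal Q$.

**Theorem 3.** *For the pipeline (7) and every $n\ge2$,*
$$\frac{P^{1/(4n+20)}}{136\,(n+2)^{3/2}}\ \le\ \frac{\mathcal T_n}{\sqrt K}\ \le\ 7\sqrt n\;P^{1/(4n-4)}.$$
*The lower bound holds even if only the last stage is limited to $n$ buffers.*

To come within a constant factor of $\mathcal T_*$ on (7), stagewise linear optimizers thus need $\Omega(\log P/\log\log P)$ buffers, and $O(\log P)$ suffice. The need arises even at the stage with the *smallest* delay, which must damp oscillations at the time scales of all the others.

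## 4 Comparison of Rates

Suppose all stages must work from the same set of past gradients, as in GPipe or PipeDream-2BW. Then every stage effectively has the largest lag, and (3) applies. The table compares this restriction with the others on the pipeline (7).

| Setting | Best time constant on quadratics |
|---|---|
| All stages use the same past gradients | $\asymp P\sqrt K$ |
| Stagewise linear, fixed number $n$ of buffers | $P^{1/(4n+O(1))}\sqrt K$ |
| Stagewise linear, $O(\log P)$ buffers | $\asymp\sqrt{K\log P}$ |
| Any deterministic pipeline algorithm | $\asymp\sqrt{K\log P}$ |
| Block-diagonal Hessians only | $\asymp\sqrt K$ |

Here, using each stage's freshest gradients gains a factor of order $P/\sqrt{\log P}$. The gain depends on where the ill-conditioning lies. If a stage with the largest lag also has the largest condition number, that stage alone forces (3), and fresher gradients elsewhere do not improve the worst-case rate.

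## 5 Conclusion

For deterministic optimization of strongly convex quadratics, one extremal problem gives both the exact limit of a pipeline and local filters that approach it. When all $\kappa_i\ge2$, the same limit holds up to constants for smooth strongly convex objectives. Our guarantees concern asymptotic rates, and we have not optimized their prefactors. Gradient noise, randomized algorithms, forward–backward discrepancy and the exact factor beyond quadratics are not treated here.

## References

[1] B. Yang, J. Zhang, J. Li, C. Ré, C. Aberger, C. De Sa. PipeMare: Asynchronous pipeline parallel DNN training. arXiv:1910.05124.

[2] Y. Huang et al. GPipe: Efficient training of giant neural networks using pipeline parallelism. arXiv:1811.06965.

[3] A. Harlap et al. PipeDream: Fast and efficient pipeline parallel DNN training. arXiv:1806.03377.

[4] D. Narayanan et al. Memory-efficient pipeline-parallel DNN training. ICML, 2021.

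[5] A. Kosson et al. Pipelined backpropagation at scale: Training large models without batches. arXiv:2003.11666.

[6] T. Ajanthan et al. Nesterov method for asynchronous pipeline parallel optimization. arXiv:2505.01099.

[7] I. Ilin, P. Richtárik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498.

[8] H. Jung, S. Shin, N. Lee. Mitigating staleness in asynchronous pipeline parallelism via basis rotation. arXiv:2602.03515.

[9] PipeTempo: Stagewise accumulation for asynchronous pipeline-parallel training. arXiv:2612.17260.

[10] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[11] M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.

[12] D. Kovalev, A. Gasnikov, G. Malinovsky. Optimal algorithm for min-min strongly convex optimization. arXiv:2212.14439.

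[13] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Programming, 2020.

[16] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. Int. J. Control, 1980.

[17] V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. Automatica, 2023.

[18] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[19] C. Scherer, C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. SIAM J. Control Optim., 2021.

[20] P. Brockwell, R. Davis. *Time Series: Theory and Methods*. Springer, 1991.

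## A Supplementary Material for Section 3

We use two classical facts.

- **Fejér–Riesz.** If a real polynomial $u$ of degree at most $d$ is nonnegative on $[-1,1]$, then $u((z+z^{-1})/2)=v(z)v(z^{-1})$ for a real polynomial $v$ of degree at most $d$.
- **Yule–Walker extension** [20]. If the real Toeplitz matrix $(c_{|a-b|})_{a,b=0}^d$ is positive definite, then $c_0,\dots,c_d$ are the first Fourier coefficients of $|v(e^{\mathrm i\omega})|^{-2}$ for a real polynomial $v$ with no zeros in the closed unit disk. Hence there is a real rational function $F(z)=c_0+2\sum_{l=1}^dc_lz^l+O(z^{d+1})$ that is analytic with positive real part on the closed disk.

Let $D$ be the block-diagonal matrix with blocks $(\kappa_i-1)I$.

### A.1 Proof of Lemma 1

**A banded quadratic.** By scaling a maximizer of (2), choose $u\in\mathcal U$ with $\sum_i(\kappa_i-1)u_i(x_\rho)=-1$. Let $a_i(z)=\sum_{l=0}^{d_i}a_{i,l}z^l$ be a Fejér–Riesz factor of $(\kappa_i-1)u_i$. Then
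$$\sum_i\frac{|a_i(z)|^2}{\kappa_i-1}\le1\quad(|z|=1),\qquad \sum_ia_i(\rho)a_i(\rho^{-1})=-1. \tag{8}$$
For square-summable sequences $x_i(s)$, $s\ge1$, extended by zero to $s\le0$, define
$$(Ax)(r)=\sum_i\sum_{l=0}^{d_i}a_{i,l}\,x_i(r+l),\qquad r\in\mathbb Z.$$
Parseval's identity, Cauchy–Schwarz and (8) give $0\preceq A^\top A\preceq D$.

Put $x^*_i(s)=a_i(\rho^{-1})\rho^s$ for $s\ge1$. By (8), $x^*\ne0$ and $(Ax^*)(r)=-\rho^r$ for $r\ge1$. Let $b=(I+A^\top A)x^*$. For $s>d_i$,
$$b_i(s)=a_i(\rho^{-1})\rho^s-\sum_la_{i,l}\rho^{s-l}=0.$$
Thus $F(x)=\frac12\|Ax\|^2-\langle b,x\rangle$ has the following property for every $t\ge0$.

($*$) If every block of $x$ is supported on $s\le t$, then block $i$ of $\nabla F(x)$ is supported on $s\le t+d_i$.

Restrict $F$ to the coordinates $s\le N$, and let $x^{(N)}$ minimize $F+\frac12\|\cdot\|^2$ there. This vector is the projection of $x^*$ onto those coordinates in the inner product defined by $I+A^\top A$. Hence $x^{(N)}\to x^*$ as $N\to\infty$.

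**Arbitrary algorithms.** Fix a pipeline algorithm and take blocks of dimension $2N$. Set
$$f(w)=F(U^\top w)+\tfrac12\|w\|^2,$$
where $U$ is block diagonal and its $i$th block has orthonormal columns $e_{i,1},\dots,e_{i,N}$. Then $f\in\mathcal Q$ and $w^*=Ux^{(N)}$.

We choose $e_{i,s}$ orthogonal to the earlier columns and to $w_{0,i},\dots,w_{s-1,i}$. Just before answering step $t$, we choose all remaining columns with $s\le t+d_i$. This is possible because the query blocks involved are determined by the answers through step $t-1$.

By construction, $U^\top w_t$ is supported on $s\le t$. By ($*$), the answer at step $t$ involves only columns already chosen. All answers are therefore consistent with the final $f$.

It follows that $\|w_t-w^*\|$ is at least the norm of the part of $x^{(N)}$ with $s>t$. The corresponding part of $x^*$ has norm exactly $\rho^t\|x^*\|$. Letting $N\to\infty$ gives $E_t\ge\rho^t$. ∎

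### A.2 Proof of Lemma 2

Write $\Gamma=\Gamma(\rho)\in[0,1)$. By homogeneity, every $u\in\mathcal U$ satisfies
$$-\sum_i(\kappa_i-1)u_i(x_\rho)\le\Gamma\max_{[-1,1]}\sum_iu_i.$$
The minimax theorem gives one probability measure $\nu$ on $[-1,1]$ for which this holds, for all $u\in\mathcal U$, with the maximum replaced by $\int\sum_iu_i\,d\nu$. Taking only one component nonzero shows that
$$\Gamma\int u\,d\nu+(\kappa_i-1)u(x_\rho)\ge0$$
whenever $\deg u\le d_i$ and $u\ge0$ on $[-1,1]$.

Set $\kappa_0=1$ and $d_0=\max_id_i$. For $0\le i\le P$, define
$$\Lambda_i(u)=\Gamma\int u\,d\nu+\frac{1-\Gamma}\pi\int_0^\pi u(\cos\omega)\,d\omega+(\kappa_i-1)u(x_\rho).$$
This functional is strictly positive on nonzero polynomials of degree at most $d_i$ that are nonnegative on $[-1,1]$. For real $v$ we have $|v(e^{\mathrm i\omega})|^2=\sum_{a,b}v_av_bT_{|a-b|}(\cos\omega)$. So the Toeplitz matrix $(\Lambda_i(T_{|a-b|}))_{a,b=0}^{d_i}$ is positive definite.

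Let $F_i$ be its Yule–Walker extension. Then $F_i(0)=\kappa_i$, and the generating function of the Chebyshev polynomials gives
$$F_i(z)-F_0(z)=(\kappa_i-1)\frac{1-z^2}{1-2x_\rho z+z^2}+O(z^{d_i+1}). \tag{9}$$
Define
$$\Pi_i(z)=\frac{\kappa_i(1-z^2)-(1-2x_\rho z+z^2)F_i(z)}z.$$
The numerator vanishes at $0$, so $\Pi_i$ is analytic on the closed disk. On the unit circle,
$$\operatorname{Re}\Pi_i(e^{\mathrm i\omega})=2(x_\rho-\cos\omega)\operatorname{Re}F_i(e^{\mathrm i\omega})>0,$$
and positivity extends inside by the maximum principle. Equation (9) gives $\Pi_i-\Pi_0=O(z^{d_i})$. Finally, $1-2x_\rho\rho+\rho^2=0$, so $\Pi_i(\rho)=\kappa_i(\rho^{-1}-\rho)=\kappa_i\Pi_0(\rho)$. ∎

### A.3 Proof of Lemma 3

Put $x_t=w_t-w^*$ and $\varphi(x)=f(w^*+x)-f(w^*)-\frac12\|x\|^2$. Define
$$g_t=\nabla\varphi(x_t)=p_t+w^*,\qquad q_t=Dx_t-g_t.$$
For a sequence $a$, write $\hat a(z)=\sum_t\rho^{-t}a_tz^t$. Substituting $z=\rho s$ in (1) and (5) gives the identity of formal power series
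$$\Pi_0\hat q_i+\Pi_i\hat g_i=\frac{\Pi_i-\kappa_i\Pi_0}{1-z/\rho}\,w_i^*. \tag{10}$$
By (4), the right side is analytic on the closed disk. Its coefficients have $\ell^2$ norm at most a constant times $\|w^*\|$.

For power series with coefficients $a_t$ and $b_t$, let $[a,b]_N=\sum_{t\le N}\langle a_t,D^{-1}b_t\rangle$. Suppose $\Pi$ is real and analytic on the closed disk, with $\operatorname{Re}\Pi\ge c$. Truncating $a$ after time $N$ and applying Parseval gives
$$[a,\Pi a]_N\ge c\,[a,a]_N. \tag{11}$$
This also holds with any positive semidefinite matrix in place of $D^{-1}$. We claim that, in both cases of the lemma,
$$[\hat g,\Pi_0\hat q]_N\ge0. \tag{12}$$

**Quadratic objectives.** Here $g_t=Bx_t$ with $0\preceq B\preceq D$. Thus
$$\langle g_t,D^{-1}q_s\rangle=\langle x_t,(B-BD^{-1}B)x_s\rangle.$$
The matrix $B-BD^{-1}B$ is positive semidefinite, so (11) gives (12).

**General objectives.** The standard inequality for smooth convex functions [14, Theorem 2.1.5], after rescaling by $D^{1/2}$, reads
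$$\varphi(x')\ge\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\tfrac12\|\nabla\varphi(x')-\nabla\varphi(x)\|_{D^{-1}}^2.$$
Let $\psi_t=\varphi(x_t)-\frac12\|g_t\|_{D^{-1}}^2$. Applying the inequality to the points $x_t$, $x_s$ and $0$ gives
$$\psi_t\ge0,\qquad\langle g_t,D^{-1}q_t\rangle\ge\psi_t,\qquad\langle g_t,D^{-1}(q_t-q_s)\rangle\ge\psi_t-\psi_s.$$
Set $q_s=0$ and $\psi_s=0$ for $s<0$. A convex combination of the last two inequalities yields
$$[\hat g,(1-(\rho z)^l)\hat q]_N=\sum_{t\le N}\rho^{-2t}\langle g_t,D^{-1}(q_t-\rho^{2l}q_{t-l})\rangle\ge\sum_{t\le N}\rho^{-2t}(\psi_t-\rho^{2l}\psi_{t-l})\ge0.$$
Summing with weights $\beta_l$ proves (12).

**Convergence.** Pair (10) with $\hat g$. By (12), (11) applied to each block, and Cauchy–Schwarz, $[\hat g,\hat g]_N\le C\|w^*\|^2$ uniformly in $N$. Since $1/\Pi_0$ is analytic on the closed disk, (10) gives a similar bound for $\hat q$. Finally, $x_t=D^{-1}(q_t+g_t)$, so $\sum_t\rho^{-2t}\|x_t\|^2\le C'\|w^*\|^2$. ∎

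Lemma 1 at $\rho_*$, together with Lemmas 2 and 3 at each $\rho>\rho_*$, proves Theorem 1.

### A.4 Proof of Lemma 4

Conditions (4) hold by construction, and all the functions are analytic for $|z|\le1$. With $r=1-1/m_j$,
$$M_j(\zeta)=\sum_{l\ge1}(1-r)r^{l-1}(1-\zeta^l).$$
So $\Pi_0$ has the form required in Lemma 3, and its real part is positive on the closed disk. We must check positivity for the other $\Pi_i$.

First,
$$V_d(\zeta)=\frac{1+\zeta}{1-\zeta}-\Big(1+2\sum_{l=1}^{d-1}\zeta^l\Big)+(2d-1)\zeta^d.$$
For $|\zeta|<1$, the first term has positive real part and the bracket has real part at most $2d-1$. Hence
$$\operatorname{Re}V_d(\zeta)\ge-2d\operatorname{Re}(1-\zeta^d). \tag{13}$$

Second,
$$\operatorname{Re}M_j(e^{\mathrm i\omega})=\frac{(1+r)(1-\cos\omega)}{m_j^{-2}+2r(1-\cos\omega)},\qquad 1-\cos d\omega\le\min\{2,\ d^2(1-\cos\omega)\}.$$
Therefore, on the unit circle and then inside it,
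$$\operatorname{Re}(1-\zeta^d)\le(2+d^2/m_j^2)\operatorname{Re}M_j(\zeta). \tag{14}$$

Let $\delta=1-\rho^2=1/(2\Theta)$. Since $M_j(\rho^2)\le\delta m_j$, we have $\Pi_0(\rho)\le\delta$. Since $d_i\le\Theta$, we have $\rho^{2d_i}\ge1/2$ and so $V_{d_i}(\rho^2)\ge1/\delta$. Thus $0<b_i\le\kappa_i\delta^2$. For stage $i$ in group $j$,
$$2d_ib_i\Big(2+\frac{d_i^2}{m_j^2}\Big)\le\frac{2\delta^2\Theta_j}{m_j}=\frac{\Theta_j}{2m_j\Theta^2}.$$
With (13) and (14), this gives $\operatorname{Re}\Pi_i\ge\frac12\operatorname{Re}\Pi_0>0$.

Lemma 3 now applies on $\mathcal F$, with $\rho\le e^{-1/(4\Theta)}$. After its factor $z^{d_i}$ is removed, $V_{d_i}(\rho z)/\Pi_0(z)$ has numerator and denominator of degree at most $k+1$. This gives the buffer count. ∎

### A.5 Proof of Theorem 2

For the upper bound, group the stages by scale and take $m_j=2^j$. Then $1/2\le d_i/m_j<2$, so $\Theta^2\le4.5S^2$ and $4\Theta\le9S$. Lemma 4 gives the optimizer, and Theorem 1 then gives $\mathcal T_*\le9S$.

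For the lower bound, use the normalized Fejér polynomials
$$\Phi_m(\cos\omega)=\frac{\sin^2(m\omega/2)}{m^2\sin^2(\omega/2)}.$$
They have degree $m-1$, lie in $[0,1]$ on $[-1,1]$, and are at least $1$ on $[1,\infty)$. The difference
$$\Phi_m-\Phi_{2m}=\Phi_m\sin^2(m\omega/2)$$
is nonnegative on $[-1,1]$ and has degree $2m-1$. Over $m=1,2,4,\dots$, these differences telescope to at most $\Phi_1=1$. They are the frequency responses of the Haar wavelets.

In each occupied scale $j$, pick a stage $i$ maximizing $d_i^2\kappa_i$. Give it $u_i=\Phi_m-\Phi_{2m}$ with $m=2^{j-1}$, and give all other stages $0$. Since $2m-1\le d_i<4m$, this tuple lies in $\mathcal U$. For $\rho=e^{-\varepsilon}$,
$$-u_i(x_\rho)\ge\sinh^2(m\varepsilon/2)\ge d_i^2\varepsilon^2/64.$$
Using $\kappa_i-1\ge\kappa_i/2$, we get $\Gamma(e^{-\varepsilon})\ge\varepsilon^2S^2/128$. This exceeds $1$ at $\varepsilon=12/S$, so $\mathcal T_*\ge S/12$. ∎

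### A.6 Proof of Theorem 3

For the upper bound, put $k=n-1$. Group the stages according to the intervals $d_i/2\in[P^{(j-1)/k},P^{j/k}]$, breaking ties arbitrarily and dropping empty groups. With $m_j=2P^{(j-1/2)/k}$, we have $\Theta^2\le3kKP^{1/(2k)}$. Lemma 4 gives the claim.

For the lower bound, take a stagewise linear optimizer whose last stage uses $n$ buffers and whose error is $O(e^{-t/\mathcal T})$ on every quadratic. Fix $e^{-1/\mathcal T}<\rho=e^{-\varepsilon}<1$. Put
$$N=n+2,\qquad \xi_0=\cosh\varepsilon-1,\qquad A=\frac1{K\xi_0}.$$
We will bound $A$ from below.

**Step 1: convergence constrains the phases.** Let $\mathbf G(s)=\operatorname{diag}(s^{d_i}G_i(s))$ and $R_i(z)=1+(\kappa_i-1)\mathbf G_{ii}(z/\rho)$. Take one coordinate per stage and $\nabla f(w)=(I+B)w-b$, with $0\preceq B\preceq D$. By (1),
$$(I+B\mathbf G(s))\,(1-s)\sum_tp_ts^t=-b. \tag{15}$$
The assumed convergence makes $(1-s)\sum_tw_ts^t$ and $(1-s)\sum_tp_ts^t$ analytic for $|s|\le1/\rho$. The former equals $w^*$ at $s=1$.

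For $B=0$, the former series is $\mathbf G(s)b$, and $w^*=b$. Hence each $R_i$ is analytic on the closed unit disk, with $R_i(\rho)=\kappa_i$.

For general $B$, equation (15) holds for every $b$, so $I+B\mathbf G(s)$ is invertible. Take $B=D^{1/2}aa^\top D^{1/2}$ with $\|a\|\le1$. The determinant is then $1-\|a\|^2+\sum_ia_i^2R_i$. So no convex combination of $1,R_1,\dots,R_P$ vanishes on the closed disk.

In particular, $R_i$ and $R_i/R_j$ avoid $(-\infty,0]$, and both equal $1$ at $0$. The principal logarithm satisfies $\log R_i=O(z^{d_i})$. The phases $\theta_i(\omega)=\operatorname{Im}\log R_i(e^{\mathrm i\omega})$ obey $|\theta_i|<\pi$ and $|\theta_i-\theta_j|<\pi$. With $\eta=1-\theta_P/\pi$, this gives
$$0<\eta<2,\qquad -\eta<\theta_i/\pi<1. \tag{16}$$

**Step 2: two integral bounds.** Use the variable $\xi=1-\cos\omega$ for $\omega\in[0,\pi]$. For every polynomial $h$ with $\deg h<d_i$ and $h(-\xi_0)=1$,
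$$\log\kappa_i=\frac1\pi\int_0^2\frac{\theta_i\,h(\xi)}{\xi+\xi_0}\,d\xi. \tag{17}$$
For $h=1$, this follows from the sine series of $\theta_i$ and the identity $\sum_{l\ge1}\rho^l\sin l\omega=\sin\omega/(2(\xi+\xi_0))$. For general $h$, the function $\sin\omega\,(h-1)/(\xi+\xi_0)$ is a sine polynomial of degree less than $d_i$, so it is orthogonal to $\theta_i$.

Apply (17) to the last stage with $h=1$:
$$0<\int_0^2\frac{\eta\,d\xi}{\xi+\xi_0}=\log\frac{4(2+\xi_0)}{K\xi_0}.$$
Positivity implies $\xi_0\le2/(K/4-1)\le P^{-2}$. Consequently,
$$0<\int_0^2\frac{\eta\,d\xi}{\xi+\xi_0}\le\log(12A). \tag{18}$$

Next, for $1\le m\le P$, let $I_m=\int_0^2\eta\,\Phi_m(1-\xi)^2\,d\xi$. Apply (17) to the stage with lag $2m$, using
$$h(\xi)=\frac{I_m-\xi}{I_m+\xi_0}\cdot\frac{\Phi_m(1-\xi)^2}{\Phi_m(1+\xi_0)^2}.$$
For $\xi\le I_m$ we have $0\le h\le1$. For $\xi>I_m$ we have $0\le-h/(\xi+\xi_0)\le\Phi_m(1-\xi)^2/I_m$. By (16),
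$$\log\kappa_i\le\log(1+I_m/\xi_0)+1.$$
Since $\kappa_i=K/(4m^2)\ge4$, this yields
$$I_m\ge\Big(\frac{\kappa_i}e-1\Big)\xi_0\ge\frac{\kappa_i\xi_0}9=\frac1{36Am^2}. \tag{19}$$
So $\eta$ has a limited total integral by (18), but cannot be too small at any scale by (19).

**Step 3: the phase of a low-degree filter.** The function $R_P$ has degree at most $N$ and has no zeros or poles in the closed disk. In the variable $\sigma=(1-z)/(1+z)$,
$$R_P=c\prod_{l=1}^{N'}\frac{\sigma+a_l}{\sigma+b_l},\qquad N'\le N,\quad c>0.$$
The $a_l$ and $b_l$ have positive real parts, and each list is closed under conjugation. With $y=\tan(\omega/2)$,
$$\theta_P=\sum_l\arg(b_l+\mathrm iy)-\sum_l\arg(a_l+\mathrm iy).$$

The moduli $|a_l|,|b_l|$ cut $[1/P,1]$ into at most $2N+1$ intervals. Fix one interval $(\alpha,\beta)$, and call $\ell=\log(\beta/\alpha)$ its *length*. Let $\nu$ be the number of $b_l$ minus the number of $a_l$ with modulus at most $\alpha$.

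For $y\in(\alpha,\beta)$, a root of modulus at most $\alpha$ contributes an argument within $\pi\alpha/(2y)$ of $\pi/2$. A root of modulus at least $\beta$ contributes an argument within $\pi y/(2\beta)$ of its own argument, and these arguments cancel in conjugate pairs. Thus
$$|\eta-(1-\nu/2)|\le N\max\{\alpha/y,\ y/\beta\}. \tag{20}$$

**Step 4: intervals with $\nu\ne2$.** By (20) and $\eta>0$, we have $\eta\ge1/4$ on $[4N\alpha,\beta/(4N)]$. Also $\xi=2y^2/(1+y^2)$ and $\xi_0\le P^{-2}$, so $d\xi/(\xi+\xi_0)\ge dy/(2y)$ on $[1/P,1]$. By (18), the total length of these intervals is at most
$$8\log(12A)+2(2N+1)\log(4N).$$

**Step 5: intervals with $\nu=2$.** There are at most $N-1$ of these. Indeed, reaching the first requires passing two of the $b_l$, and reaching each later one requires passing at least one more.

For such an interval, $\eta\le N\max\{\alpha/y,y/\beta\}$ for every $y>0$. Inside the interval this is (20), and outside it follows from $\eta<2\le N$. Take $m=\lceil(\alpha\beta)^{-1/2}\rceil\le P$. Then
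$$\eta\le2Ne^{-\ell/2}\max\{(my)^{-1},my\},\qquad \Phi_m(1-\xi)^2\,d\xi\le4y\min\{1,(my)^{-4}\}\,dy.$$
Integrating gives $I_m\le16Ne^{-\ell/2}/m^2$. Comparison with (19) shows that $\ell\le2\log(576NA)$.

**Step 6: adding the lengths.** The lengths of all the intervals sum to $\log P$. Hence
$$\log P\le2(N-1)\log(576NA)+8\log(12A)+2(2N+1)\log(4N)\le(2N+6)\log(9216N^3A).$$
Since $\xi_0\ge\varepsilon^2/2$,
$$\frac1\varepsilon\ge\sqrt{\frac{KA}2}\ge\frac{\sqrt K\,P^{1/(4N+12)}}{136\,N^{3/2}}.$$
Letting $\varepsilon\to1/\mathcal T$ and substituting $N=n+2$ completes the proof. ∎
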